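\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of the Conversion Bound for Post-Disaster Repair Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

In a damaged radial network, a customer regains power once every line on the path to the source has been repaired. Tan, Qiu, Das, Kirschen, Arabshahi and Wang proved that an optimal sequence for one repair crew, used as a priority list for $m$ crews, keeps the total weighted outage time within a factor $2-\frac1m$ of the optimum. We derive their theorem from two elementary counts of work, neither of which involves the network. The objective is applied only in the last step, and only its monotonicity and sublinearity are used. The proof needs no structural result on optimal sequences, no tie-breaking by precedence and no relaxation to infinitely many crews. One of the two counts also replaces the interchange argument previously used to reduce the single crew problem to classical outtree sequencing.

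\section*{Keywords}

Repair scheduling, Radial network, Soft precedence constraints, List scheduling, Conversion algorithm, Sublinear objective

\section{Introduction}

A storm can damage far more distribution lines than a utility has crews, and the order of the repairs then decides how long each customer waits. The resulting problem differs from scheduling with ordinary precedence constraints. A crew may repair a downstream line at any time, and only the benefit of that repair has to wait for the lines upstream. The network therefore affects the cost of a schedule but not its feasibility.

Tan et al.~\cite{tan2017} formalized this with \emph{soft precedence constraints}. Their main guarantee \cite[Theorem~4]{tan2017}, which is the subject of this note, states that converting an optimal single crew sequence into an $m$-crew list schedule is a $\left(2-\frac1m\right)$-approximation. They also give an LP-based algorithm with the weaker ratio $2$, which we do not treat. Tan, Das, Arabshahi and Kirschen~\cite{tan2019} extended the conversion bound to partially automated networks. These are the two proofs known to us. Both work with energization times, construct a comparison sequence that respects the tree, and combine lower bounds from the problems with one crew and with infinitely many crews.

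The underlying counts are older, and we do not claim them. The list scheduling estimate is Graham's~\cite{graham1966}. Chekuri, Motwani, Natarajan and Stein~\cite{chekuri2001} converted one-machine schedules into $m$-machine schedules for the total weighted completion time, and compared the two optima by sorting jobs by completion time. An earlier comparison of this kind is due to Eastman, Even and Isaacs~\cite{eastman1964}. Our observation is that these counts need no adaptation to soft precedence constraints. They can be left as inequalities between vectors of completion times, and the objective preserves such inequalities. This removes all reasoning about the tree from the proof of the bound.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:conv} proves the bound, shows how the priority list is computed, and compares the argument with the earlier ones. Section~\ref{sec:cases} covers tightness and other objectives, and Section~\ref{sec:end} concludes. No proof below relies on a cited result.

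\section{Problem formulation}
\label{sec:model}

The network is a tree rooted at the source. Its damaged lines are $1,\dots,n$, and line $j$ has repair time $p_j>0$. An \emph{$m$-crew schedule} assigns to each line $j$ one of $m$ identical crews and an interval $[C_j-p_j,C_j)\subset[0,\infty)$, so that the intervals of each crew are disjoint. We call $C=(C_1,\dots,C_n)$ its \emph{completion vector}. A \emph{sequence} is an ordering of the lines, identified with the schedule in which one crew repairs them in that order without idling. Inequalities between vectors are coordinatewise.

\subsection{Soft precedence constraints as an objective}

Write $i\preceq j$ if the damaged line $i$ is equal to $j$ or lies between $j$ and the source. Let $w_j\ge0$ be the total weight of the nodes for which $j$ is the last damaged line on the path from the source. These nodes regain power at the \emph{energization time} $E_j=\max_{i\preceq j}C_i$. The problem is to minimize the \emph{harm} $\sum_j w_jE_j=H(C)$, where
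\begin{equation}
H(x):=\sum_{j=1}^n w_j\max_{i\preceq j}x_i .
\label{eqn:harm}
\end{equation}
For nonnegative vectors $x,y,z$ and numbers $a,b\ge0$,
\begin{equation}
x\le ay+bz\quad\Longrightarrow\quad H(x)\le aH(y)+bH(z),
\label{eqn:sub}
\end{equation}
because each maximum in eqn.~\ref{eqn:harm} has this property and the weights are nonnegative. The approximation bound uses nothing else about $H$.

\section{Converting a single crew sequence}
\label{sec:conv}

\subsection{The algorithm and its approximation bound}
\label{sec:bound}

Algorithm~\ref{alg:convert} is the procedure to be analyzed. We count work once in passing from one crew to $m$ crews, and once in passing back.

\begin{algorithm}[H]
\caption{The conversion algorithm of~\cite{tan2017}}
\label{alg:convert}
\begin{algorithmic}
\STATE \textit{Take any sequence of minimum harm and return its list schedule. That is, start the lines in the order of the sequence, each as soon as one of the $m$ crews is available.}
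\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:list}
Let $A$, $C$ and $C^*$ be the completion vectors of a sequence, of its $m$-crew list schedule, and of an arbitrary schedule. Then $mC\le A+(m-1)C^*$.
\end{proposition}
\begin{proof}
Until line $j$ starts, all $m$ crews are busy with lines that precede $j$ in the sequence. Hence $m(C_j-p_j)\le A_j-p_j$. Now use $p_j\le C_j^*$.
\end{proof}

\begin{proposition}
\label{prop:sort}
Suppose that some $m$-crew schedule finishes each line $j$ by time $d_j$. Then every sequence in nondecreasing order of $d_j$ has completion vector $B\le md$.
\end{proposition}
\begin{proof}
The lines up to and including $j$ in the sequence require $B_j$ units of work, and the $m$ crews finish all of them by time $d_j$.
\end{proof}

\begin{theorem}
\label{thm:main}
For every $m\ge1$, the harm of the schedule returned by Algorithm~\ref{alg:convert} is at most $2-\frac1m$ times that of any $m$-crew schedule.
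\end{theorem}
\begin{proof}
Let $A$, $C$ and $C^*$ be the completion vectors of the chosen sequence, the returned schedule and the competing schedule. Proposition~\ref{prop:sort} with $d=C^*$ gives a sequence with $B\le mC^*$. By the optimality of $A$ and eqn.~\ref{eqn:sub}, we have $H(A)\le H(B)\le mH(C^*)$. Proposition~\ref{prop:list} and eqn.~\ref{eqn:sub} now give
\[
mH(C)\ \le\ H(A)+(m-1)H(C^*)\ \le\ (2m-1)H(C^*). \qedhere
\]
\end{proof}

\subsection{Computing the single crew sequence}
\label{sec:single}

The bound is now proved, however the optimal sequence is obtained. For completeness we also show that such a sequence can be found in polynomial time. As in~\cite{tan2017}, we use the classical method for outtrees, due to Horn~\cite{horn1972} and to Adolphson and Hu~\cite{adolphson1973}.

The \emph{parent} of a damaged line is the nearest damaged line upstream of it. A dummy root with zero time and weight serves as the parent of the lines that have none. Algorithm~\ref{alg:merge} operates on the resulting rooted tree.

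\begin{algorithm}[H]
\caption{The merging algorithm for a single crew}
\label{alg:merge}
\begin{algorithmic}
\STATE \textit{If only the root remains, return it. Otherwise choose a non-root vertex $j$ maximizing $w_j/p_j$, and let $i$ be its parent. Contract $i$ and $j$ into one vertex with time $p_i+p_j$ and weight $w_i+w_j$. Sequence the smaller tree recursively, and replace the contracted vertex by $i$ followed by $j$.}
\end{algorithmic}
\end{algorithm}

In the next proof, the first paragraph reuses Proposition~\ref{prop:sort}, which for $m=1$ is Jackson's earliest due date argument~\cite{jackson1955}. The second paragraph is the standard justification of merging; see~\cite{brucker2007}.

\begin{proposition}
\label{prop:single}
Algorithm~\ref{alg:merge} finds a sequence of minimum harm in $O(n^2)$ arithmetic operations.
\end{proposition}
\begin{proof}
Call a sequence \emph{admissible} if each vertex comes after its parent. Its harm is then $\sum_jw_jC_j$. Given any sequence, with energization times $E_j$, sort the lines by $E_j$ and break ties by increasing depth. The result is admissible, since $E_i\le E_j$ whenever $i\preceq j$. By Proposition~\ref{prop:sort} with $m=1$ and $d=E$, its harm is at most $\sum_jw_jE_j$. It therefore suffices to minimize $\sum_jw_jC_j$ over admissible sequences.

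We show that the algorithm does this by induction on the number of vertices, allowing the root any nonnegative time and weight. The case of one vertex is trivial. Otherwise let $i,j$ be as in the algorithm, and let $K$ be the set of vertices strictly between them in an admissible sequence. The root is not in $K$. Moving $j$ to the position directly after $i$ preserves admissibility and changes the cost by
\[
\sum_{k\in K}(w_kp_j-w_jp_k)\le0 .
\]
So we may restrict attention to admissible sequences in which $j$ directly follows $i$. These correspond one-to-one to the admissible sequences of the contracted tree, and contraction adds the constant $w_ip_j$ to the cost. This completes the induction. There are $n$ contractions, each taking $O(n)$ operations.
\end{proof}

\subsection{Comparison with the earlier proofs}

Versions of both counts occur in~\cite{tan2017,tan2019}, and both papers pass Graham's estimate through the maxima in eqn.~\ref{eqn:harm}. The simplification consists in removing three steps that surround them.

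\begin{enumerate}
\item \emph{A comparison sequence that respects the tree.} In \cite[Proposition~4]{tan2017} and \cite[Proposition~2]{tan2019}, the repairs are sorted by energization time with ties resolved by precedence. One then checks that completion and energization times agree in the new sequence, and compares the energized set with the repaired set. In Theorem~\ref{thm:main} we sort by completion time, with arbitrary ties. The sequence may put a line before its parent, but this is harmless, since $B\le mC^*$ already bounds its harm.

\item \emph{The problem with infinitely many crews.} This auxiliary problem and its lower bound, \cite[Proposition~5]{tan2017} and \cite[Proposition~3]{tan2019}, are not needed once $p_j\le C_j^*$ is used before the objective is evaluated.

\item \emph{The interchange argument for soft precedence.} The reduction to outtree sequencing is argued by swapping two lines in \cite[Proposition~3]{tan2017}, and by a rearrangement with six cases in \cite[Lemma~1]{tan2019}. Our proof of the bound does not use the reduction. For the running time, it follows from a second use of Proposition~\ref{prop:sort}.
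\end{enumerate}

\section{Special cases and extensions}
\label{sec:cases}

\subsection{A path feeder}

Suppose that the damaged lines form a path and only the last one has positive weight. The harm is then proportional to the makespan, and the path order is an optimal sequence. Any list of jobs can be laid out in this way, so Theorem~\ref{thm:main} contains Graham's makespan bound for independent jobs~\cite{graham1966}. The same connection is noted for partially automated networks in~\cite{tan2019}. Every proof of the theorem must therefore establish Graham's bound. Section~\ref{sec:bound} adds to the usual proof of that bound only one sorting step and one use of the optimality hypothesis.

Graham's example also shows that the ratio is tight. For $m\ge2$, take $m(m-1)$ lines with repair time $1$, followed by one with repair time $m$. The list schedule ends at time $2m-1$, whereas reserving one crew for the long line completes all repairs at time $m$. If all weights must be positive, give the short lines weight $\varepsilon$. The path order, being the only admissible one, remains optimal, and the ratio tends to $2-\frac1m$ as $\varepsilon\to0$.

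\subsection{Discussion}

Section~\ref{sec:bound} applies unchanged to every objective that satisfies eqn.~\ref{eqn:sub}. This includes nonnegative weighted sums of maxima over arbitrary sets of lines, so it also proves the bound for partially automated networks in \cite[Theorem~4]{tan2019}. By Minkowski's inequality it includes $\bigl(\sum_jw_jE_j^r\bigr)^{1/r}$ for $r\ge1$ as well.

For such objectives we do not claim that an optimal sequence is easy to find. If the sequence is only within a factor $\alpha$ of the single crew optimum, then $H(A)\le\alpha H(B)$, and the same proof gives the ratio $\alpha+1-\frac1m$.

\section{Conclusion}
\label{sec:end}

The conversion bound follows from the inequalities $mC\le A+(m-1)C^*$ and $B\le mC^*$, which do not involve the network. The radial structure serves only to make the harm a weighted sum of maxima and to make the single crew problem tractable. In a meshed network an energization time is a minimum over several paths, so eqn.~\ref{eqn:sub} can fail and the argument does not apply.

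\end{document}
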